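# A Short Proof That Two-Sided Disjunctions Are Splittable

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note concerns *active learning*, in which a learner sees unlabeled examples and pays only for the labels it requests. Dasgupta's splitting index [4] measures how often a random example is worth querying. The main result of Chen [3, Theorem 2] is that two-sided disjunctions are $(1/4,\epsilon,\epsilon/2)$-splittable under the uniform distribution on the examples compatible with the target. We prove it using only a union bound over four examples and the pairing of a set with its complement. Section 2 gives the definitions. Section 3 shows that the constant $1/4$ cannot be increased. Section 4 contains the whole proof of Chen's theorem and depends only on the definitions. Section 5 extends the theorem to a stricter notion of splitting, and section 6 discusses earlier work. We work in the realizable case throughout.

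## 2 Preliminaries

### 2.1 Splitting Index

A query is useful if, whatever the answer, it eliminates many pairs of distant hypotheses. To make this precise, call a pair $(g,h)\in\mathcal H^2$ of hypotheses an *edge*. The edge *survives* a labeled example $(x,b)$, where $b\in\{0,1\}$, if $g(x)=h(x)=b$. The point $x$ *splits* the edge if the edge survives neither $(x,0)$ nor $(x,1)$. Under a distribution $\mathcal D$, the *length* of the edge is

$$\tilde d(g,h)=\Pr_{x\leftarrow\mathcal D}\big(x\text{ splits }(g,h)\big).$$

For a finite set $Q$ of edges, let $Q_\epsilon$ consist of those of length greater than $\epsilon$. A point $x$ *$\rho$-splits* $Q$ if, for each $b\in\{0,1\}$, at most $(1-\rho)|Q|$ edges of $Q$ survive $(x,b)$.

**Definition 1.** (Dasgupta [4]) *The class $\mathcal H$ is $(\rho,\epsilon,\tau)$-splittable if every finite $Q\subseteq\mathcal H^2$ satisfies*

$$\Pr_{x\leftarrow\mathcal D}(x\ \rho\text{-splits }Q_\epsilon)\ge\tau.$$

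### 2.2 Two-Sided Disjunctions

Two-sidedness is a compatibility notion in the sense of Balcan and Blum [1]. It says that no example mixes variables inside the target disjunction with variables outside it.

Identify points of $\{0,1\}^n$ and monotone disjunctions with subsets of $[n]$, and let $\mathcal C_n$ be the class of all these disjunctions. For a variable $v$, write $h_v=1$ if $v\in h$ and $h_v=0$ otherwise. Following [3], for nonempty $x$ we set $h(x)=1$ if $x\subseteq h$ and $h(x)=0$ if $x\cap h=\emptyset$. In the remaining case $x$ is incompatible with $h$, and we set $h(x)=-1$. Thus

$$(g,h)\text{ survives }(x,b)\iff g_v=h_v=b\ \text{ for every }v\in x.\tag{1}$$

We use (1) for $x=\emptyset$ too, so every edge survives either label of the empty set. A nonempty $x$ splits $(g,h)$ exactly when $g(x)\ne h(x)$, $g(x)=-1$ or $h(x)=-1$. Hence $\tilde d$ is the modified Hamming distance of [3].

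Fix a target $c^*\subseteq[n]$, and call $c^*$ and $[n]\setminus c^*$ the two *sides*. Let $X$ be the family of nonempty sets contained in a side. From now on $\mathcal D$ is uniform on $X$.

## 3 An Upper Bound on the Splitting Index

We first check that no $\rho>1/4$ is possible with $\tau$ independent of $n$.

**Theorem 1.** *Let $n=2k$, $|c^*|=k$, $0<\epsilon\le 1/4$ and $\eta>0$. If $\mathcal C_n$ is $(1/4+\eta,\epsilon,\tau)$-splittable, then $\tau\le 1/(8\eta^2k)$.*

*Proof.* Let $Q$ consist of the $2k$ edges $e_v=(c^*,c^*\triangle\{v\})$ for $v\in[n]$. A point $x\in X$ splits $e_v$ if $v\in x$, and otherwise $e_v$ survives $(x,c^*(x))$. So each edge has length $2^{k-1}/(2^{k+1}-2)>1/4$, and $x$ can $(1/4+\eta)$-split $Q$ only if $|x|\ge k/2+2\eta k$. By Chebyshev's inequality, a uniform subset of a side is this large with probability at most $1/(16\eta^2k)$. Conditioning on the subset being nonempty at most doubles this probability. □

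## 4 Splitting Index of Two-Sided Disjunctions

We now prove Chen's theorem, which is stated in [3] for $0<\epsilon<1/2$. The idea is to find a single edge whose length is at most twice the probability of a useful query.

**Theorem 2.** (Chen) *For every $n\ge1$, every target $c^*\subseteq[n]$ and every $0<\epsilon<1$, the class $\mathcal C_n$ is $(1/4,\epsilon,\epsilon/2)$-splittable under $\mathcal D$.*

*Proof.* We may assume that $Q=Q_\epsilon$ and that $Q$ is nonempty. Call a subset of a side *good* if it $1/4$-splits $Q$, and *bad* otherwise. The empty set is bad, so the good sets form a subfamily $G$ of $X$. For each bad $x$, fix a label $b(x)$ such that more than $3/4$ of the edges of $Q$ survive $(x,b(x))$, and say that these edges *follow* $x$. By the union bound,

$$\text{any four or fewer bad sets are followed by a common edge of }Q.\tag{2}$$

In particular, by (1), two bad sets that share a variable have the same label.

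Call a side *covered* if it is the union of two bad sets. Choose two such sets for each covered side, and use (2) to pick an edge $(g,h)\in Q$ that follows all the chosen sets. This edge follows *every* bad subset $z$ of a covered side. Indeed, each $v\in z$ lies in some chosen set $x$, and so

$$g_v=h_v=b(x)=b(z).$$

Now suppose that a subset $z$ of a side $S$ splits $(g,h)$. Then $z$ or $S\setminus z$ is good, since otherwise $S$ would be covered and $(g,h)$ would follow $z$. So every point of $X$ that splits $(g,h)$ is either a good set or the complement of a good set in its side. There are at most $2|G|$ such points, whence

$$\epsilon<\tilde d(g,h)\le\frac{2|G|}{|X|}=2\Pr_{x\leftarrow\mathcal D}(x\ \tfrac14\text{-splits }Q).\qquad\square$$

**Remark 1.** *The distribution in [3] is defined on nonempty sets, as here, but the distance formula there also counts the empty set as a point that splits no edge. The proof covers that convention as well: replace $|X|$ by $|X|+1$ in the last line.*

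## 5 Splitting Index and Split Edges

A point that splits a quarter of the individual edges of $Q$ also $1/4$-splits $Q$, but the converse can fail. The argument in [3] proceeds by counting split edges, so we record that the same constants hold for this stricter count. Only the choice of the edge changes.

**Theorem 3.** *In the setting of Theorem 2, every $Q\subseteq\mathcal C_n^2$ satisfies*

$$\Pr_{x\leftarrow\mathcal D}\big(x\text{ splits at least }|Q_\epsilon|/4\text{ edges of }Q_\epsilon\big)\ge\epsilon/2.$$

*Proof.* Again assume that $Q=Q_\epsilon\neq\emptyset$. Call a subset of a side $S$ *light* if it splits fewer than $|Q|/4$ edges of $Q$, and *heavy* otherwise. Call $\{x,S\setminus x\}$ a *light pair* of $S$ if both of its members are light.

**Lemma 1.** *For each side $S$, fewer than $|Q|/2$ edges of $Q$ are split by a set that belongs to some light pair of $S$.*

*Proof.* This is immediate if $S$ has at most one light pair, so let $\{x,x'\}$ and $\{y,y'\}$ be distinct light pairs. An edge split by a subset of $S$ is split by $S$, so it suffices to show that $S$ splits fewer than $|Q|/2$ edges. By (1),

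$$\text{an edge split by the union of two intersecting sets is split by one of them.}\tag{3}$$

Suppose that a member of one pair is disjoint from a member of the other, say $x\cap y=\emptyset$. Then $x'\cup y'=S$, and $x'\cap y'\ne\emptyset$ because the pairs are distinct. By (3), every edge split by $S$ is split by one of the two light sets $x',y'$, which gives the bound.

Otherwise, any three of $x,x',y,y'$ consist of a complementary pair and a set that meets both its members. By two applications of (3), an edge split by $S$ is split by one of any three of these sets, and hence by at least two of the four. The four sets split fewer than $|Q|$ edges counted with multiplicity, which again gives the bound. □

Applying Lemma 1 to both sides, we find an edge $e\in Q$ that is split by no member of any light pair. Every point that splits $e$ is therefore heavy or the complement of a heavy set in its side. Heavy sets are nonempty, so $\epsilon<\tilde d(e)\le 2\Pr_{x\leftarrow\mathcal D}(x\text{ is heavy})$. □

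## 6 Discussion

Theorem 2 and the modified distance are due to Chen [3], whose proof is the only earlier one we know of. That proof derives an exact formula for $\tilde d$, and then handles edge sets satisfying three structural assumptions by comparing the high-degree and low-degree terms of a product. It removes the assumptions in stages and treats short edges separately. Like Chen, we count on each side and use a symmetry to gain a factor $1/2$. Our proof, however, computes no distances, needs no structural reductions, and treats edges of all lengths alike. It also explains the constants: $1/4$ comes from two sets on each of two sides, and $\epsilon/2$ comes from complementation. Chen's separate criterion for general compatibility notions [3, Theorem 4] does not recover these constants, since with the parameters given there for two-sidedness it yields $\rho\le1/12$.

Each ingredient of our proof has a precedent. Mussmann and Liang [7] assign every uninformative query its majority label and then take a union bound, in their analysis of generalized binary search for ordinary disjunctions and other classes. They seek one query that splits a set of hypotheses, whereas we need many queries that split a set of edges. The fact that examples sharing a variable have the same label underlies the commonality graph used for learning two-sided disjunctions [2, 3]. Pairing sets with their complements is the classical way to bound the size of an intersecting family [5]. Finally, Theorem 1 uses a star of edges centered at the target, a standard obstruction to splitting [4, 6].

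Theorem 1 shows that $\rho=1/4$ is optimal. We have not determined whether $\tau=\epsilon/2$ can be improved at this value of $\rho$.
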